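# Optimal Regret of Robustness Evaluation for Smooth Margins with One Root, up to $O(\sqrt T)$

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness of an incentive mechanism is the bounded rationality level at which its expected margin turns negative. Hu, Zhang, and Li compute this level with a continuum-armed bandit solver, and they report regret $O(\sqrt T)$ for continuous margins with one root. We determine what regret is achievable for such margins when samples lie in $[-1,1]$. Under continuity alone, no sublinear rate can be guaranteed. For a fixed margin in $C^m$, $m\ge1$, or in a Denjoy–Carleman class, we find the optimal guarantee up to an additive $O(\sqrt T)$, with lower bounds that hold at infinitely many horizons. It is $\sqrt{(T\log T)/m}$ on $C^m$ and $\sqrt{2(s-1)T\log\log T}$ on the Gevrey class of order $s>1$. A Denjoy–Carleman class admits regret $O(\sqrt T)$ exactly when it is quasianalytic. For nonincreasing margins and large $T$, we also find minimax regrets to the same precision. The value is $\sqrt{2T\log n}$ for mechanisms with $n$ independently erring agents, and $\sqrt{2sT\log\log T}$ on the Gevrey unit ball. One solver, which has no parameters and does not know the horizon, attains all these upper bounds.

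## Introduction

A mechanism designed for rational agents can lose its incentives or its performance when agents make mistakes. Hu, Zhang, and Li (2019) describe the mistakes by a level $\gamma\in[0,1]$ and the remaining advantage of the mechanism by an expected margin $f(\gamma)$. When $f$ has one root, that root is the robustness. Their solver, CABS, locates it by simulation, and its efficiency is measured by the regret $\sum_{t\le T}|f(\gamma_t)|$. Their Proposition 3 states a regret of $O(\sqrt T)$, and they emphasize that this needs no smoothness beyond continuity.

However, three questions remain. Firstly, the proof of that proposition gives a bound of order $\sqrt{KT}$, where $K$ counts the explored arms. This number is constant when the exploration depth is fixed, but a solver of fixed depth has a fixed resolution. What can be guaranteed if the solver keeps running? Secondly, a designer evaluates one given mechanism, whereas a minimax lower bound may change the mechanism with the horizon. Does this distinction affect the answer? Thirdly, the smoothness of a simulated margin is unknown. What does it cost to adapt to it?

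In this paper, we answer these questions up to an additive $O(\sqrt T)$. More specifically, we show that every solver fails to have regret $O(\sqrt T)$ on some fixed margin that is nonincreasing and infinitely differentiable. On a non-quasianalytic Denjoy–Carleman class, the optimal guarantee is $\sqrt{2T\log(1/\tau(T))}$, where $\tau(T)$ is a truncation of the Denjoy–Carleman series. We then compute minimax regrets over nonincreasing margins. On Gevrey classes, the two criteria have the same order but different leading constants. Finally, adaptation costs nothing at this precision, because one solver attains all the bounds.

## Related Work

Stochastic root finding is usually judged by the error of the final estimate. Stochastic approximation attains error of order $T^{-1/2}$ when the slope at the root is nonzero (Lai and Robbins 1979). Bisection with sequential tests comes close to this rate (Frazier, Henderson, and Waeber 2019), and it adapts, up to logarithmic factors, to roots where the function grows like a power (Yu, Banerjee, and Ritov 2025). In contrast, we charge every query, determine the logarithmic factors and their constants, and cover roots of infinite order.

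The closest results concern noisy binary search. Karp and Kleinberg (2007) find the order of its query complexity for monotone coins, and Gretta and Price (2023) find the sharp constant at a prescribed accuracy. Our constant $\sqrt2$ comes from the same channel capacity as theirs. Cheshire, Ménard, and Carpentier (2020) obtain minimax simple regret of order $\sqrt{(\log T)/T}$ for thresholding a monotone Hölder function. These results already indicate that $O(\sqrt T)$ cannot hold uniformly on a Hölder ball. They do not give lower bounds for a fixed function, nor do they treat classes of infinitely differentiable functions.

Besides, we use several known techniques. Querying a median and reweighting the two sides is probabilistic bisection (Horstein 1963), and Paes Leme, Podimata, and Schneider (2022) use such updates to bound cumulative loss. Our mixture over learning rates follows Squint (Koolen and van Erven 2015). Starting learners at staggered times is also standard (Hazan and Seshadhri 2009). For prediction with many experts, Cai et al. recently attained the fixed-horizon constant without knowing the horizon (see Calder and Drenska 2026). Our estimate near a flat root uses the method of Bang (1953), and our smooth ramps are the classical infinite convolutions (Hörmander 1990, Section 1.3). Combining hard instances at sparse horizons into one instance is familiar from learning theory (Antos and Lugosi 1998).

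## Robustness Evaluation Framework

Logarithms are natural unless a base is shown. We write $x_+=\max\{x,0\}$ and $\log_+x=\log\max\{x,1\}$. The letter $C$ denotes absolute constants, and $C_f$ may also depend on the margin and its class.

### Simulator and Margins

A *margin* is a continuous function $f:[0,1]\to[-1,1]$ with a root $R\in(0,1)$ such that $f>0$ on $[0,R)$ and $f<0$ on $(R,1]$. At each step $t=1,2,\dots$, a possibly randomized solver selects $\gamma_t$. The simulator returns a fresh sample $Q_t\in[-1,1]$ with mean $f(\gamma_t)$. The regret is
$$L(T)=\sum_{t=1}^T|f(\gamma_t)|. \tag{1}$$
Our upper bounds hold for every such simulator. Our lower bounds use the simulator with $Q_t\in\{-1,1\}$.

Every nonincreasing margin arises from a mechanism with one agent. Let the agent err with probability $(f(0)-f(\gamma))/(f(0)-f(1))$, and let the sample have mean $f(1)$ after an error and $f(0)$ otherwise.

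If instead each of $n$ agents independently switches to a fixed faulty strategy with probability $\gamma$, then
$$f(\gamma)=\sum_{j=0}^n c_j\binom nj\gamma^j(1-\gamma)^{n-j},\qquad c_j\in[-1,1], \tag{2}$$
where $c_j$ is the mean sample given that $j$ agents err. Let $\mathcal P_n$ be the set of nonincreasing margins of this form.

### Regret Formulation

Let $0<\mu_1\le\mu_2\le\cdots$ tend to infinity, and put $M_0=1$ and $M_r=\mu_1\cdots\mu_r$. The *Denjoy–Carleman class* $C\{M\}$ consists of the $f\in C^\infty[0,1]$ for which some $A>0$ satisfies $\|f^{(r)}\|_\infty\le A^rM_r$ for all $r\ge1$. It is *quasianalytic* if $\sum_r1/\mu_r=\infty$. We also write $\|f\|_M=\sup_{r\ge0}\|f^{(r)}\|_\infty/M_r$.

For $T\ge2$, define $\Lambda=\Lambda(T)>\mu_1$, $b_r$ and $\tau=\tau(T)$ by
$$\prod_{r\ge1}\max\{1,\Lambda/\mu_r\}=\sqrt T,\qquad b_r=\max\{\mu_r,\Lambda\},\qquad \tau=\sum_{r\ge1}\frac1{b_r}. \tag{3}$$
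Let $\nu\ge1$ be the largest $r$ with $\mu_r<\Lambda$. Then
$$\Lambda^r\le b_1\cdots b_r\le\sqrt T\,M_r. \tag{4}$$
The first inequality is an equality for $r\le\nu$, and the second is an equality for $r\ge\nu$. In the quasianalytic case, $\tau=\infty$. Otherwise $\tau(T)\to0$ by dominated convergence, because $\Lambda(T)\to\infty$.

The solver in the following theorems is Algorithm 2 below.

**Theorem 1 (fixed margins).** Let $\mathcal C$ be either $C^m[0,1]$, with $m\ge1$ and $H(T)=(\log T)/(2m)$, or $C\{M\}$, with $H(T)=\log_+(1/\tau(T))$.

(a) For every margin $f\in\mathcal C$ and all $T\ge2$, Algorithm 2 satisfies
$$\mathbb EL(T)\le\sqrt{2TH(T)}+C_f\sqrt T.$$

(b) Suppose that $\mathcal C$ is $C^m[0,1]$ or a non-quasianalytic $C\{M\}$. For every solver, there is a nonincreasing margin $f\in\mathcal C$ such that, for infinitely many $T$,
$$\mathbb E\big(\sqrt{2TH(T)}-L(T)\big)_+\le11\sqrt T.$$

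(c) For every solver, some linear margin has $\limsup_T\mathbb EL(T)/\sqrt T>0$.

(d) For every solver and every positive $\rho(T)=o(T)$, some nonincreasing margin has $\limsup_T\Pr(L(T)\ge\rho(T))=1$.

At the horizons in (b), the expected regret is at least $\sqrt{2TH(T)}-11\sqrt T$. By Markov's inequality, the regret is also at least $\sqrt{2TH(T)}-11\sqrt T/\delta$ with probability $1-\delta$. Thus, whether in expectation or in probability, regret $O(\sqrt T)$ is attainable on all margins in $C\{M\}$ if and only if the class is quasianalytic.

**Theorem 2 (minimax regret).** Let $\mathcal F$ be one of the following:

- the set $\mathcal P_n$, with $H=\log n$;
- the set of nonincreasing margins with $\|f\|_M\le1$, where $\mu_r\ge r$ for all $r$, with $H=\log\Lambda(T)$.

For all $T\ge2$, Algorithm 2 satisfies
$$\sup_{f\in\mathcal F}\mathbb EL(T)\le\sqrt{2TH}+C\sqrt T.$$
For all $T\ge T_0(\mathcal F)$, every solver satisfies
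$$\sup_{f\in\mathcal F}\mathbb EL(T)\ge\sqrt{2TH}-C\sqrt T.$$
For $\mathcal P_n$, the weaker lower bound $\sqrt{T\log n}-C\sqrt T$ holds for all $T\ge\log^2n$.

### Continuum-Armed Bandit Solver

The solver has two parts. The first produces a prior for the root at a small cost. The second runs probabilistic bisection from these priors.

For an interval $I=[a,b]$, put
$$x_I(\phi)=a+(b-a)\frac{1-\cos\pi\phi}{2},\qquad\phi\in[0,1].$$
Let $\omega_I$ be the law of $x_I(\phi)$ for uniform $\phi$. For $D\ge1$ and $u>0$, we call a margin *$(D,u)$-regular* if
$$|f(x_I(\phi))-f(x_I(\phi'))|\le D(v_I+u)|\phi-\phi'|+u/4 \tag{5}$$
for all $I=[a,b]$ with $a<R<b$ and all $\phi,\phi'$, where $v_I=\max\{f(a),-f(b)\}$.

A *test* of an arm, with parameters $\lambda$ and $N$, samples that arm and keeps the running sum $S$. It stops when $|S|>2N\lambda$ or after $N$ samples. It answers HIGH if $S>3N\lambda/2$, LOW if $S<N\lambda/2$, and MID otherwise.

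---
**Algorithm 1: Bracketing**

**Input:** an integer $k\ge0$.

Set $I_0=[0,1]$. For $j=1,\dots,k$:

1. Set $i=k-j+1$, $\lambda=2^{-j}$, $N=32\,i\,4^j$ and $I=I_{j-1}$.
2. *Left search.* Test $x_I(0)$, and return this point unless the answer is HIGH. Otherwise, start from $[\phi_-,\phi_+]=[0,1]$ and repeatedly test $x_I(\phi)$ at the midpoint $\phi$. On HIGH set $\phi_-=\phi$, on LOW set $\phi_+=\phi$, and on MID return $x_I(\phi)$.
3. *Right search.* Do the same with $x_I(1-\phi)$ in place of $x_I(\phi)$ and with all samples negated.
4. Allow each search at most $i^2$ tests. If the left and right searches return points $a'<b'$, set $I_j=[a',b']$. Otherwise leave the loop.

**Output:** $\pi_k=\frac12\mathrm{Unif}[0,1]+\sum_j2^{j-k-2}\omega_{I_j}$, summed over the constructed intervals, including $I_0$.

---

The measure $\pi_k$ has no atoms, and its mass is at most one. Let $B_u$ be the connected component of $\{|f|\le u\}$ that contains $R$.

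**Proposition 1.** On every margin, the expected regret of Algorithm 1 is at most $C2^k$. If the margin is $(D,u)$-regular and $u\le2^{-k}$, then
$$\mathbb E\log\frac1{\pi_k(B_u)}\le\log D+\log\frac{2^{-k}}u+C\sqrt{1+\log D}. \tag{6}$$

*Proof.* By Wald's identity, the expected regret of a test equals $|\mathbb ES|$, where $S$ is its final sum. This is at most $2N\lambda+1\le65\,i\,2^j$. The total is therefore at most $\sum_{i\ge1}2i^2\cdot65\,i\,2^{k-i+1}\le C2^k$.

Call a test of $x$ *accurate* if its partial sums satisfy $|S_t-tf(x)|\le N\lambda/4$ throughout, with $-f$ in place of $f$ in the right search. By Hoeffding's maximal inequality, a test is inaccurate with probability at most $2e^{-N\lambda^2/32}=2e^{-i}$. For an accurate test in the left search:

- HIGH implies $f(x)>5\lambda/4$;
- MID implies $\lambda/4\le f(x)\le7\lambda/4$;
- LOW implies $f(x)<3\lambda/4$.

Here we use that MID occurs only after all $N$ samples, and that an early LOW forces $f(x)<0$.

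Call $I_j=[a,b]$ *good* if $f(a)$ and $-f(b)$ both lie in $(0,2^{1-j}]$. The interval $I_0$ is good. Suppose that $I=I_{j-1}$ is good and that all tests in round $j$ are accurate. Any point returned by the left search then has its value in $(0,2\lambda]$. During bisection, $f(x_I(\phi_-))>5\lambda/4$ and $f(x_I(\phi_+))<3\lambda/4$. Since $v_I\le4\lambda$ and $u\le\lambda$, Equation 5 gives
$$\lambda/2<5D\lambda2^{-d}+\lambda/4$$
after $d$ halvings. Hence $2^d<20D$, and the search needs fewer than $\log_2D+7$ tests. The right search is symmetric. Thus $I_j$ is constructed and good whenever $i\ge i_0=\lceil\sqrt{\log_2D+7}\rceil$.

Let $j^*$ be the largest index of a good interval, and put $G=k-j^*$. For $l\ge i_0$, the event $G\ge l$ requires an inaccurate test in a round with $i\ge l$. So $\Pr(G\ge l)\le\sum_{i\ge l}4i^2e^{-i}$, which gives $\mathbb EG\le i_0+C$.

Finally, let $I=I_{j^*}$, $\lambda=2^{-j^*}$ and $R=x_I(\phi_0)$. Since $v_I+u\le3\lambda$, Equation 5 gives $|f(x_I(\phi))|\le u$ whenever $|\phi-\phi_0|\le u/(4D\lambda)$. Therefore $\omega_I(B_u)\ge u/(4D\lambda)$, and
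$$\pi_k(B_u)\ge4^{-G-2}\,u\,2^k/D.$$
Taking logarithms and expectations proves Equation 6. $\square$

The second part maintains a finite measure $W$ on pairs $(z,\eta)$, where $z$ is a candidate root and $\eta$ is a learning rate.

---
**Algorithm 2: Bisection with Staggered Rates**

Set $W=0$. For main steps $t=1,2,\dots$:

1. If $t=4^k$ for an integer $k\ge0$, run Algorithm 1 with input $k$ and add $2^k\,\pi_k\otimes\mathrm{Unif}(2^{-k-1},2^{-k}]$ to $W$.
2. Choose the smallest $\gamma$ with $\int\operatorname{sgn}(z-\gamma)\tanh\eta\;dW=0$, and draw one sample $Q$ at $\gamma$.
3. Multiply $W$ by the density $1+Q\operatorname{sgn}(z-\gamma)\tanh\eta$.

---

The integral in line 2 is continuous in $\gamma$, positive at $0$ and negative at $1$, so the required point exists. By its choice, line 3 preserves the total mass of $W$. Samples drawn inside Algorithm 1 count toward $T$ and $L(T)$ like all others.

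## Theoretical Analysis

We first bound the regret of the solver and then construct the hard margins.

### Upper Bounds

**Proposition 2.** Let $T\ge1$, $D\ge1$ and $u=T^{-1/2}$. Suppose that (i) $B_u$ has length at least $1/D$, or (ii) $f$ is $(D,u)$-regular. Then Algorithm 2 satisfies
$$\mathbb EL(T)\le\sqrt{2T\log D}+C\sqrt T.$$

*Proof.* In this proof, $\gamma_t$ and $Q_t$ refer to main steps. Let $\ell(T)$ be the expected regret of the samples drawn in line 2 during the first $T$ main steps. The first $T$ simulations all occur by the end of main step $T$. Proposition 1 therefore gives
$$\mathbb EL(T)\le\ell(T)+\sum_{4^k\le T}C2^k\le\ell(T)+C\sqrt T.$$

Put $H=1+\log D$. It suffices to prove $\ell(T)\le\sqrt{2TH}+C_1\sqrt T$ for an absolute constant $C_1$. Each hypothesis remains true, with the same $D$, when $T$ decreases. We can thus use induction on $T$, starting from $\ell(0)=0$.

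Let $\eta_0=\sqrt{2H/T}$. If $\eta_0>1$, then $\ell(T)\le T\le\sqrt{2TH}$. Otherwise, choose $k$ with $\eta_0\in(2^{-k-1},2^{-k}]$. Then
$$4^k\le T/(2H),\qquad u\le2^{-k}\le\sqrt{8H}\,u. \tag{7}$$
Write $B=B_u$. Under (i), we have $\pi_k(B)\ge1/(2D)$. Under (ii), Equation 6 applies. In both cases,
$$\mathbb E\log(1/\pi_k(B))\le H+C\sqrt H. \tag{8}$$

Let $Y$ be the set of $\eta\in(2^{-k-1},2^{-k}]$ with $|\eta-\eta_0|\le\eta_0/(2H)$. Its relative length is at least $1/(2H)$. So the set $B\times Y$ receives mass at least $2^k\pi_k(B)/(2H)$ at step $4^k$. After step $T$, its mass is at most the total mass, which is at most $\sum_{4^l\le T}2^l\le2\sqrt T$. By Equation 7, its mass has grown by a factor of at most $12H^2/\pi_k(B)$.

For $y\in[-1,1]$, concavity in $y$ gives
$$\log(1+y\tanh\eta)\ge\eta y-\log\cosh\eta\ge\eta y-\eta^2/2.$$
Let bars denote averages over $Y$, and put $\sigma(x)=\pi_k(B)^{-1}\int_B\operatorname{sgn}(z-x)\,\pi_k(dz)$. Jensen's inequality on $B\times Y$ yields
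$$\bar\eta\sum_{t=4^k}^TQ_t\,\sigma(\gamma_t)-\frac T2\,\overline{\eta^2}\le\log\frac{12H^2}{\pi_k(B)}. \tag{9}$$

Outside $B$ we have $\sigma=\operatorname{sgn}f$, and inside $B$ we have $|f|\le u$. Thus $f\sigma\ge|f|-2u$ everywhere. The function $\sigma$ is determined before any sample in Equation 9 is drawn. Moreover,
$$\frac1{\bar\eta}\le\frac{1+1/H}{\eta_0},\qquad\frac{\overline{\eta^2}}{\bar\eta}\le(1+1/H)\,\eta_0.$$
Taking expectations in Equation 9 and using Equation 8, we obtain
$$\ell(T)-\ell(4^k-1)\le\Big(1+\frac1H\Big)\Big(\frac{H+C\sqrt H}{\eta_0}+\frac{T\eta_0}2\Big)+2\sqrt T\le\sqrt{2TH}+C_2\sqrt T,$$
where $C_2$ is absolute and does not depend on $C_1$. By induction and Equation 7, $\ell(4^k-1)\le\sqrt T+C_1\sqrt{T/2}$. The choice $C_1=4(C_2+1)$ completes the induction. $\square$

Condition (ii) will handle roots of finite order. For roots of infinite order, we need the following form of Bang's estimate.

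**Proposition 3.** Let $f\in C\{M\}$ with constant $A$, and suppose that $f^{(r)}(R)=0$ for all $r\ge0$. For $T\ge2$, we have $|f(x)|\le T^{-1/2}$ whenever $|x-R|\le\tau(T)/(4A)$.

*Proof.* Put $u=T^{-1/2}$ and
$$F_r(x)=\frac{|f^{(r)}(x)|}{(2A)^r\,u\,b_1\cdots b_r},\qquad F=\sup_{r\ge0}F_r.$$
By Equation 4, $F_r\le2^{-r}$ for $r\ge\nu$. Hence $F$ is continuous and the supremum is attained. Also, $F(R)=0$.

Suppose that $|f(x)|>u$, and by symmetry that $x>R$. Then $F(x)>1$. For $l\ge0$, let $x_l$ be the first point to the right of $R$ where $F=2^{-l}$. These points satisfy $x>x_0>x_1>\dots>R$.

Choose $r$ with $F_r(x_l)=2^{-l}$. If $r<\nu$, then $b_{r+1}=\Lambda$. If $r\ge\nu$, then $2^{-l}\le2^{-r}$, so $r\le l$. In both cases, $b_{r+1}\le b_{l+1}$. On $[R,x_l]$ we have $F_{r+1}\le2^{-l}$, so the mean value theorem gives
$$2^{-l-1}\le F_r(x_l)-F_r(x_{l+1})\le2A\,b_{l+1}\,2^{-l}(x_l-x_{l+1}).$$
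Thus $x_l-x_{l+1}\ge1/(4Ab_{l+1})$. Summing over $l$ gives $x-R>\tau/(4A)$. $\square$

*Proof of Theorem 1(a).* Suppose first that some derivative is nonzero at $R$, with order at most $m$ in the case of $C^m$. Let $p\ge1$ be the least such order. Taylor's theorem and the uniqueness of the root give $c,c'>0$ such that
$$|f(x)|\ge c|x-R|^p,\qquad|f'(x)|\le c'|x-R|^{p-1}\qquad\text{on }[0,1].$$
For $I=[a,b]$ containing $R$, put $d=\max\{R-a,b-R\}$. Then $|x_I'|\le\pi d$ and $v_I\ge cd^p$. So Equation 5 holds for all $u$ with $D=\max\{1,\pi c'/c\}$. Proposition 2 gives regret at most $C_f\sqrt T$.

Otherwise, we use condition (i). In $C^m$, we have $|f(x)|\le C_f|x-R|^m$, so we may take $D=C_fT^{1/(2m)}$. In $C\{M\}$, Proposition 3 allows $D=\max\{1,4A/\tau\}$. In both cases $\log D\le H(T)+C_f$, and the claim follows. $\square$

*Proof of the upper bound in Theorem 2.* Suppose that $f$ is nonincreasing and $\|f-P\|_\infty\le u/8$ for a polynomial $P$ of degree at most $n$. On any interval $I$ in Equation 5, we have $|P|\le v_I+u$. The function $P(x_I(\phi))$ is a trigonometric polynomial of degree at most $n$ in $\pi\phi$. By Bernstein's inequality, its derivative is at most $\pi n(v_I+u)$ in absolute value. Hence $f$ is $(\pi n,u)$-regular, and Proposition 2 settles the case of $\mathcal P_n$.

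For the second class, we use Jackson's theorem (Cheney 1966, Chapter 4). If $n\ge r\ge1$, every $f\in C^r[0,1]$ is approximated by a polynomial of degree at most $n$ with uniform error at most
$$\frac{(\pi/4)^r\,\|f^{(r)}\|_\infty}{(n+1)n\cdots(n-r+2)}\le(3/n)^r\|f^{(r)}\|_\infty.$$
Take $r=\nu$ and $n=\lceil24\Lambda\rceil$. This is allowed because $\nu\le\mu_\nu<\Lambda$. By Equation 4, the error is at most $8^{-\nu}M_\nu/\Lambda^\nu\le T^{-1/2}/8$. Proposition 2 applies with $D=\pi\lceil24\Lambda\rceil$. $\square$

### Lower Bounds

We begin with one horizon. The argument is a change of measure, as in strong converses for channel coding. Applying it at every step keeps the loss at $O(\sqrt T)$.

**Proposition 4.** Let $\epsilon>0$ and $\alpha\in[0,1]$. Let $g,f_1,\dots,f_K:[0,1]\to[-\frac12,\frac12]$ be continuous, with $|f_i-g|\le\epsilon$ and $|f_i|\ge|g|$. Suppose that $|f_i|\ge(1-\alpha)\epsilon$ outside $U_i$, where $U_1,\dots,U_K$ are disjoint intervals. Then, for every solver, there is an $i$ such that the regret on $f_i$ satisfies
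$$\mathbb E_i(\epsilon T-L(T))_+\le8\sqrt T+\epsilon T\Big(\alpha+\epsilon+\frac{e^{\epsilon^2T/2}}K\Big). \tag{10}$$

*Proof.* Fix $i$. The log-likelihood ratio of $f_i$ against $g$ after $t$ samples is
$$Z_t=\sum_{l\le t}\log\frac{1+Q_lf_i(\gamma_l)}{1+Q_lg(\gamma_l)}.$$
Each summand has absolute value at most $2\epsilon$. With $p=f_i(\gamma_l)$ and $q=g(\gamma_l)$, its conditional mean under $f_i$ is
$$\int_q^p\frac{p-v}{1-v^2}\,dv\le\frac{\epsilon^2}{2(1-p^2)}\le\frac{\epsilon^2}2(1+|p|), \tag{11}$$
because $|q|\le|p|\le1/2$. Let $X$ be the largest absolute value of the martingale part of $Z$ up to time $T$. Doob's $L^2$ inequality gives $\mathbb E_iX\le4\epsilon\sqrt T$.

On the event $L(T)<\epsilon T$, we have $Z_{t-1}\le\frac{\epsilon^2}2(t-1+\epsilon T)+X$ for all $t\le T$. On this event, therefore, at most $\epsilon T+2X/\epsilon^2$ steps have $Z_{t-1}>\epsilon^2T/2$.

Let $N_i$ count the steps $t\le T$ with $\gamma_t\in U_i$ and $Z_{t-1}\le\epsilon^2T/2$. Every step outside $U_i$ costs at least $(1-\alpha)\epsilon$. Hence, on every sample path,
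$$(\epsilon T-L(T))_+\le\alpha\epsilon T+\epsilon N_i+\epsilon^2T+2X/\epsilon.$$
A change of measure gives
$$\mathbb E_iN_i\le e^{\epsilon^2T/2}\sum_{t\le T}{\Pr}_g(\gamma_t\in U_i).$$
Since the $U_i$ are disjoint, some $i$ has $\mathbb E_iN_i\le Te^{\epsilon^2T/2}/K$. Equation 10 follows. $\square$

Next, we combine infinitely many such instances. A *ramp of width $w$* is a continuous nondecreasing function $\Phi:\mathbb R\to[0,1]$ whose zero set is $(-\infty,0]$ and which equals $1$ on $[w,\infty)$. Let $\|\cdot\|$ be the supremum norm, the $C^m$ norm or $\|\cdot\|_M$. Each of these is complete and dominates the supremum norm. For ramps, the norm is computed on $\mathbb R$.

**Proposition 5.** Suppose that numbers $\epsilon_T>0$ and ramps $\Phi_T$ of widths $w_T$ satisfy
$$\|\epsilon_T\Phi_T\|\to0,\qquad w_T\to0,\qquad w_T\,\epsilon_T\sqrt T\,e^{\epsilon_T^2T/2}\to0. \tag{12}$$
For every solver, there is a nonincreasing margin $f$ with $\|f\|\le1/2$ such that, for infinitely many $T$,
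$$\mathbb E(\epsilon_TT-L(T))_+\le9\sqrt T+\epsilon_T^2T.$$

*Proof.* We construct nonincreasing functions $g_k$ whose zero sets $J_k$ are closed intervals of positive length. Start with $g_0=0$, $J_0=[0,1]$, $T_0=0$ and $\delta_0=1/2$.

At stage $k$, consider a large $T>T_{k-1}$ and omit it from the subscripts. Place $K=\lfloor|J_{k-1}|/(4w)\rfloor$ disjoint intervals $U_i=[y_i-w,y_i+2w]$ in the interior of $J_{k-1}$. Define
$$f_i(x)=g_{k-1}(x)+\epsilon\Phi(y_i-x)-\epsilon\Phi(x-y_i-w).$$
This function is nonincreasing, and its zero set is $[y_i,y_i+w]$. The difference $f_i-g_{k-1}$ has the sign of $g_{k-1}$ wherever the latter is nonzero. Its absolute value is at most $\epsilon$, with equality outside $U_i$.

By Equation 12, we can take $T=T_k$ so large that $K\ge1$,
$$\|f_i-g_{k-1}\|\le\delta_{k-1}/2\quad\text{and}\quad\epsilon Te^{\epsilon^2T/2}/K\le\sqrt T/2.$$
Put $\delta_k=\min\{\delta_{k-1}/2,T_k^{-2}\}$. All functions constructed have norm at most $\sum_{l\ge0}\delta_l/2\le1/2$, so Proposition 4 applies with $\alpha=0$. Let $g_k$ be the function $f_i$ that it provides.

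The sequence $g_k$ converges in norm to a nonincreasing function $f$, with $\|f\|\le1/2$, $\|f-g_k\|\le\delta_k$ and $|f|\ge|g_k|$. The intervals $J_k$ shrink to a point $R\in(0,1)$. Every other point lies outside some $J_k$, so $f$ is a margin with root $R$.

The laws of the first $T_k$ steps under $f$ and under $g_k$ differ in total variation by at most $T_k\delta_k/2$. On any fixed path, the quantity $(\epsilon_{T_k}T_k-L(T_k))_+$ lies in $[0,T_k]$ and is no larger for $f$ than for $g_k$. Its expectation under $f$ is therefore at most
$$8\sqrt{T_k}+\epsilon_{T_k}^2T_k+\sqrt{T_k}/2+1/2,$$
which proves the claim. $\square$

*Proof of Theorem 1(b).* In both cases, $H=H(T)\to\infty$ and $H=O(\log T)$. For $C\{M\}$, the latter follows from $\tau\ge1/\Lambda\ge1/(\mu_1\sqrt T)$. For large $T$, take
$$\epsilon_T=\frac{\sqrt{2H}-1}{\sqrt T},\qquad w_T=2He^{-H}.$$
Since $\epsilon_T^2T/2=H-\sqrt{2H}+1/2$, the last two conditions in Equation 12 hold. It remains to construct the ramps.

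For $C^m$, fix a smooth ramp $\Psi$ of width one and put $\Phi_T(x)=\Psi(x/w_T)$. Since $e^{mH}=\sqrt T$, we have $\|\epsilon_T\Phi_T\|=O(H^{1/2-m})\to0$.

For $C\{M\}$, let $\Phi_T$ be the distribution function of $\sum_{r\ge1}V_r$, where the $V_r$ are independent and uniform on $[0,2H/b_r]$. This is a ramp of width $2H\tau=w_T$. Convolving with the uniform density on $[0,a]$ and then differentiating gives a difference quotient, so it multiplies the supremum norm by at most $2/a$. Applying this to the first $r$ factors and using Equation 4, we get
$$\|\Phi_T^{(r)}\|_\infty\le b_1\cdots b_r/H^r\le\sqrt T\,M_r/H^r.$$
Hence $\|\epsilon_T\Phi_T\|_M\le\max\{\epsilon_T,\sqrt{2/H}\}\to0$.

Proposition 5 now applies. The constant $11$ results from $\epsilon_TT=\sqrt{2TH}-\sqrt T$ and from $\epsilon_T^2T\le2H\le\sqrt T$ for large $T$. $\square$

*Proof of Theorem 1(c) and (d).* For (c), let $f_\theta(\gamma)=(\theta-\gamma)/2$ and $u=T^{-1/2}$. On any path, the regrets for $f_\theta$ and $f_{\theta+u}$ sum to at least $\sqrt T/2$. By the integral in Equation 11, the divergence between the two laws is at most $1/6$. Write $p_T(\theta)=\Pr_\theta(L(T)\ge\sqrt T/4)$. Pinsker's inequality gives $p_T(\theta)+p_T(\theta+u)\ge1/2$ for $0<\theta<1-u$. Thus $\int_0^1p_T\ge(1-u)/4$. By dominated convergence, $p_T(\theta)$ fails to tend to zero for some $\theta\in(0,1)$.

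For (d), apply Proposition 5 with the supremum norm, $\epsilon_T=2\rho(T)/T+T^{-1/4}$ and $w_T=e^{-T}$. At the resulting horizons, Markov's inequality gives
$$\Pr(L(T)<\rho(T))\le18T^{-1/4}+2\epsilon_T\to0.\qquad\square$$

*Proof of the lower bounds in Theorem 2.* By enlarging $C$, we may assume that $H$ exceeds a large absolute constant. Let $T\ge4H^2$, and put
$$\epsilon=\frac{\sqrt{2H}-1}{\sqrt T},\qquad w=H^3e^{-H}.$$
Suppose that, for each $z\in[\frac14,\frac34]$, we have a function $h_z$ such that
$$\epsilon h_z\in\mathcal F,\qquad|h_z|\le1,\qquad|h_z(\gamma)|\ge1-1/H\ \text{ for }|\gamma-z|\ge w. \tag{13}$$
Choose $K\ge1/(4w)$ centers whose intervals $(z-w,z+w)$ are disjoint, and apply Proposition 4 with $g=0$ and $\alpha=1/H$. The right side of Equation 10 is at most
$$8\sqrt T+\sqrt{2T/H}+2H+4H^3\sqrt{2HT}\,e^{1/2-\sqrt{2H}}\le C\sqrt T.$$
So some $\epsilon h_z$ has expected regret at least $\sqrt{2TH}-C\sqrt T$. We now verify Equation 13 in each case.

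*The class $\mathcal P_n$, with $H=\log n$.* Choose an odd integer $d\in[n/4,n/2]$. The function $q(v)=\sin^2(d\arcsin v)/v^2$ on $[-1,1]$ is an even polynomial of degree $2d-2$. It satisfies $q(v)\le v^{-2}$, and $q(v)\ge4d^2/\pi^2$ for $|v|\le1/d$. Define
$$h_z(\gamma)=-\int_0^{\gamma-z}q\Big/\int_0^1q.$$
This is a strictly decreasing polynomial of degree at most $n$, and
$$1\ge|h_z(\gamma)|\ge1-\frac{\pi^2}{n|\gamma-z|}.$$
Its coefficients in the basis of Equation 2 are bounded in terms of $n$ alone. Hence $\epsilon h_z\in\mathcal P_n$ for all large $T$.

*The class $\mathcal P_n$, with $H=\frac12\log n$.* Let $h_z(\gamma)=\mathbb E\operatorname{sgn}(zn-V)$, where $V$ is binomial with parameters $n$ and $\gamma$. This function is strictly decreasing, and its coefficients in Equation 2 lie in $[-1,1]$. Chebyshev's inequality gives $|h_z(\gamma)|\ge1-1/(2nw^2)$ for $|\gamma-z|\ge w$. The only condition on the horizon is $T\ge4H^2=\log^2n$.

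*The unit ball, with $H=\log\Lambda$.* Since $\Lambda\le\mu_1\sqrt T$, we have $T\ge4H^2$ for large $T$. Put $\Omega=\Lambda/(2H)$ and
$$h_z(\gamma)=-\frac2\pi\int_0^{\Omega(\gamma-z)}\frac{\sin^2v}{v^2}\,dv.$$
This function is strictly decreasing, and $1\ge|h_z(\gamma)|\ge1-1/(\Omega|\gamma-z|)$. It is entire of exponential type $2\Omega$ and bounded by one on $\mathbb R$. Bernstein's inequality for such functions and Equation 4 give
$$\|h_z^{(r)}\|_\infty\le(\Lambda/H)^r\le\sqrt T\,M_r/H\qquad(r\ge1).$$
Therefore $\|\epsilon h_z\|_M\le1$. $\square$

## Examples

We now evaluate the bounds on standard classes. Let $\mu_r=r^s$ with $s\ge1$, or $\mu_r=r\log^\beta(e+r)$ with $\beta\ge0$. In both cases, Equation 3 gives
$$\tfrac12\log T=\sum_{r\le\nu}\log(\Lambda/\mu_r)\asymp\nu,\qquad\Lambda\asymp\mu_\nu,\qquad\tau=\frac\nu\Lambda+\sum_{r>\nu}\frac1{\mu_r}.$$
Thus $\tau\asymp(\log T)^{1-s}$ for $s>1$, and $\tau\asymp(\log\log T)^{1-\beta}$ for $\beta>1$. Table 1 lists the resulting regrets.

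**Table 1:** Optimal regret in the senses of Theorems 1 and 2. Entries with explicit constants are exact up to an additive $O(\sqrt T)$. The last column concerns nonincreasing margins, in the unit ball for the smoothness classes, and large $T$.

| Class | Fixed margin | Minimax |
|---|---|---|
| Continuous | no sublinear rate | not treated |
| $C^m$, $m\ge1$ | $\sqrt{(T\log T)/m}$ | not treated |
| Gevrey: $\mu_r=r^s$, $s>1$ | $\sqrt{2(s-1)T\log\log T}$ | $\sqrt{2sT\log\log T}$ |
| $\mu_r=r\log^\beta(e+r)$, $\beta>1$ | $\sqrt{2(\beta-1)T\log\log\log T}$ | $\sqrt{2T\log\log T}$ |
| The same with $0\le\beta\le1$ (analytic for $\beta=0$) | $\Theta(\sqrt T)$ | $\sqrt{2T\log\log T}$ |
| $n$ independently erring agents | $\Theta(\sqrt T)$ | $\sqrt{2T\log n}$ |

The proofs explain the difference between $s-1$ and $s$. At one horizon, a Gevrey margin can hide its change of sign in a window of width about $(\log T)^{-s}$. To remain hard at arbitrarily large horizons, however, it needs a root of infinite order. Proposition 3 then forces a low-regret window whose width is at least of order $(\log T)^{1-s}$, and this wider window is cheaper to find.

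## Conclusions

Continuity and a unique root do not guarantee any sublinear rate of regret for robustness evaluation. The rate $O(\sqrt T)$ is attainable, and cannot be improved, for fixed margins with one root in a quasianalytic class. This covers mechanisms with independently erring agents, although the minimax constant for their nonincreasing margins grows like $\sqrt{2\log n}$. On $C^m$ and on every non-quasianalytic Denjoy–Carleman class, we have determined the larger optimal guarantee, including its leading constant. Our results leave open the coefficient of the remaining $\sqrt T$ term, and whether Theorem 2 holds for margins that have one root but are not monotone.
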